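\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hx}{\hat{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Tail Threshold for Random-Walk Delays\\ in Asynchronous Parallel Fixed-Point Algorithms}
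\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hannah and Yin proved that the asynchronous fixed-point algorithm ARock converges with a constant step size under unbounded delays, if the delays are IID, evenly old across blocks, and satisfy a polynomial tail condition. They proposed the same step size as a heuristic for dependent delays. This paper determines how far their theorem extends when the delay performs a random walk.

Let the delay be a birth--death chain with limiting step variance $\sigma^2>0$ and a regular drift, with stationary tail $\exp(-(\kappa+o(1))\sqrt{l\log l})$. The threshold is $\kappa=8/\sigma$. Above it, if the delays are evenly old, one constant step size gives almost sure weak convergence for all nonexpansive operators with a fixed point. Below it, with two or more blocks, every constant step size fails on some finite-dimensional linear contraction, even with consistent reads: almost surely, the iterates grow exponentially along the iterations with zero delay.

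We also show that no tail condition suffices for general birth--death chains. Every distribution with full support is the marginal of a stationary chain under which each constant step size fails on some strongly convex quadratic in two variables. Finally, with three or more blocks, the evenly old assumption cannot be removed for random walks whose drift tends to zero.
\end{abstract}

\section{Introduction}
An asynchronous algorithm lets its nodes compute with outdated information so that they never wait for each other. Its step size must then account for the age of that information. The most convenient rule is a constant step size that is calculated once, from measured delays, and is safe for every problem that the system may be asked to solve. This paper asks when such a step size exists.

\subsection{Motivation: correlated delays}
Hannah and Yin \cite{HY} found one for ARock under IID delays. It depends on the delays only through the tail probabilities $P_l$ of a single delay, and it is positive whenever $\sum_l(lP_l)^{1/2}<\infty$. In a remark titled ``Step size heuristic'', they suggest applying their formulas to an empirical delay distribution even when the delays are not IID.

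Delays caused by congestion are correlated, because a backlog builds up and drains gradually. The simplest model of this is a delay that changes by at most one per iteration, like the length of a queue. We show that in this model a polynomial tail is far from enough, and we locate the tail at which a safe constant step size ceases to exist.

\subsection{The ARock algorithm}
Let $\HH=\HH_1\times\dots\times\HH_m$ be a separable Hilbert space with $m$ blocks. Let $T:\HH\to\HH$ be nonexpansive with at least one fixed point, and put $S=I-T$. Superscripts count iterations and subscripts denote blocks.

\begin{defn}[ARock with a constant step size \cite{ARock}]
Given $\eta>0$ and $x^0\in\HH$, set $x^n=x^0$ for $n<0$. For $k=0,1,2,\dots$, let
\[
x^{k+1}_i=\begin{cases}x^k_i-\eta S_i\hx^k,& i=i(k),\\ x_i^k,& i\ne i(k),\end{cases}
\qquad
\hx^k=\bigl(x_1^{k-j(k,1)},\dots,x_m^{k-j(k,m)}\bigr).
\]
Here $i(k)$ is the \textbf{block index}, $\vec j(k)=(j(k,1),\dots,j(k,m))\in\NN^m$ is the \textbf{delay vector}, and $j(k)=\max_i j(k,i)$ is the \textbf{current delay}.
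\end{defn}

If $S=\nabla f$, this is asynchronous block coordinate descent on $f$.

\subsection{Setup}
\subsubsection{Block sequence}
\begin{asmp}[IID block sequence]\label{a:block}
The indices $i(k)$ are IID, uniform on $\{1,\dots,m\}$, and independent of the whole sequence of delay vectors.
\end{asmp}

\subsubsection{Delays}
As in \cite{HY}, delays are \textbf{evenly old} with constant $B$ if $j(k,i)\ge j(k)-B$ for all $k$ and $i$. The case $B=0$ is that of \textbf{consistent reads}, $\hx^k=x^{k-j(k)}$.

\begin{asmp}[Birth--death delays]\label{a:chain}
Given $\vec j(0),\dots,\vec j(k)$ with $j(k)=l$, the next current delay is $l+1$ with probability $p_l$, is $l-1$ with probability $q_l$, and is $l$ otherwise. We have $q_0=0$, $0<p_0<1$, and $p_l,q_l>0$ for $l\geq1$. The chain is positive recurrent, with stationary distribution $\pi$ and tail $P_l=\sum_{n\ge l}\pi_n$. Its initial distribution is arbitrary.
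\end{asmp}

\begin{asmp}[Random walk with regular drift]\label{a:reg}
As $l\to\infty$,
\[
p_l+q_l\to\sigma^2>0,\qquad (q_l-p_l)\sqrt{l/\log l}\to b\in[0,\infty].
\]
\end{asmp}

Detailed balance gives $\pi_l=\pi_0p_0q_l^{-1}\prod_{n=1}^{l-1}(p_n/q_n)$ for $l\ge1$. Since $\sum_{n\le l}\sqrt{(\log n)/n}\sim2\sqrt{l\log l}$, Assumption~\ref{a:reg} implies
\begin{equation}
\frac{-\log P_l}{\sqrt{l\log l}}\to\kappa:=\frac{4b}{\sigma^2}\in[0,\infty].
\end{equation}
For example, take $p_l=1-q_l=\frac12-\frac\kappa8\sqrt{(\log l)/l}$ for large $l$, with $0<\kappa<\infty$. This walk has $\sigma=1$.

\subsection{New results and contributions}
Our counterexamples fail in the following sense.

\begin{defn}[Exponential divergence]
ARock \textbf{diverges exponentially} if, with probability $1$,
\[
\liminf_{k\to\infty,\ j(k)=0}\ \frac1k\log\n{x^k}>0 .
\]
\end{defn}

The iterations with $j(k)=0$ have density $\pi_0>0$. Exponential divergence also excludes the weaker notion of convergence on subsequences of bounded delay used in \cite{HY}.

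\subsubsection{The threshold}
\begin{thm}[Sharp threshold for random-walk delays]\label{t:main}
Let Assumptions \ref{a:block}--\ref{a:reg} hold.
\begin{enumerate}
\item Let $\kappa>8/\sigma$, and let the delays be evenly old with constant $B<\infty$. There is $h>0$, depending only on $B$ and the transition probabilities, with the following property. For every $\eta\in(0,h)$, every nonexpansive $T$ with a fixed point, and every $x^0$, ARock converges weakly to a fixed point with probability $1$.
\item Let $\kappa<8/\sigma$ and $m\ge2$, and let reads be consistent. For every $\eta>0$ there are a linear operator $T$ on $(\RR^2)^m$ with $\n T<1$, and a point $x^0$, for which ARock diverges exponentially.
\item If $\kappa<4/\sigma$ in part 2, then $T$ can be taken on $\RR^m$, with $\n T<1$ and $S=\nabla f$ for a strongly convex quadratic $f$.
\end{enumerate}
\end{thm}

The threshold has a short heuristic explanation. Define
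\begin{equation}
\Lambda=\frac{b^2}{2\sigma^2}=\frac{\kappa^2\sigma^2}{32}.
\end{equation}
While the delay stays near a large value $J$, each stretch of $J$ iterations can multiply an error by $J^{1+o(1)}$, whatever the step size. The walk stays there for one more such stretch with probability $J^{-\Lambda+o(1)}$. So the amplification caused by one excursion of the delay has a power-law tail of index $\Lambda$, although the delay itself may have moments of all orders. The value $\kappa=8/\sigma$ corresponds to $\Lambda=2$, where the amplification loses its second moment.

An infinite second moment does not in general imply almost sure divergence. Most of the work in part 2 goes into finding an operator for which it does.

\subsubsection{The marginal distribution does not determine a step size}
If the walk may slow down at large delays, even the lightest tail does not help.

\begin{thm}[No tail condition suffices]\label{t:marg}
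Let $\pi$ be any distribution on $\NN$ with $\pi_l>0$ for all $l$. There is a stationary chain satisfying Assumption~\ref{a:chain}, with marginal $\pi$, such that the following holds under Assumption~\ref{a:block} and consistent reads. For every $m\ge2$ and $\eta>0$ there are a strongly convex quadratic $f$ on $\RR^m$ with $\n{I-\nabla^2f}<1$, and a point $x^0$, for which ARock with $S=\nabla f$ diverges exponentially.
\end{thm}

This covers Poisson and geometric delays. Since $\PP[j(k)=0]=\pi_0$ for all $k$, it also gives $\EE f(x^k)\to\infty$. Hence neither the heuristic of \cite{HY} nor any other constant step size computed from such a $\pi$ is safe for all nonexpansive operators.

\subsubsection{The role of evenly old delays}
\begin{thm}[Delays that are not evenly old]\label{t:uneven}
Let Assumptions \ref{a:block} and \ref{a:chain} hold, with $p_l+q_l\to\sigma^2>0$.
\begin{enumerate}
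\item If $\liminf_l(q_l-p_l)>0$, then the conclusion of Theorem~\ref{t:main}(1) holds without the evenly old assumption.
\item If $q_l-p_l\to0$ and $m\ge3$, then for every $\eta>0$ there is an integer $J$ with the following property. When blocks $1$ and $2$ are read with delay $\min\{j(k),J\}$ and the others with delay $j(k)$, ARock diverges exponentially for some quadratic and starting point as in Theorem~\ref{t:marg}.
\end{enumerate}
\end{thm}

Thus making two blocks \emph{fresher} can destroy convergence. Table~\ref{tb} compares the regimes.

\begin{table}[ht]
\centering
\caption{Does one constant step size work for all nonexpansive operators? Here $m\geq3$, $p_l+q_l\to\sigma^2$ and $q_l-p_l\sim c\,l^{\gamma-1}$ with $0<c<\sigma^2$, so that $P_l=\exp(-\Theta(l^\gamma))$.}\label{tb}
\medskip
\begin{tabular}{c|c|c|c}
\hline
Tail exponent & IID, evenly old \cite{HY} & Walk, evenly old & Walk, arbitrary reads\\
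\hline\hline
$0<\gamma\le1/2$ & yes & no & no\\
$1/2<\gamma<1$ & yes & yes & no\\
$\gamma=1$ & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

\begin{rem}[Scope]
The operator in each counterexample depends on $\eta$. What we rule out is a step size chosen independently of the operator, as in \cite{HY}. We do not decide the boundary case $\kappa=8/\sigma$, the threshold for $m=1$, or where in $[4/\sigma,8/\sigma]$ the threshold for gradient operators lies.
\end{rem}

\subsection{Related work}
ARock was introduced under bounded delays in \cite{ARock}, and Feyzmahdavian and Johansson \cite{FJ} later improved its dependence on the delay bound. The closest work is \cite{HY}, together with \cite{HY2}, which gives linear rates for contractions under IID delays.

For coordinate descent, Peng, Xu, Yan and Yin \cite[Assumption 3]{PXYY} and Sun, Hannah and Yin \cite[Section 3]{SHY} obtain constant step sizes from moments of the delay. They state their conditions in terms of the distribution of each delay. Theorem~\ref{t:marg} shows that such results need a further hypothesis, for instance that each delay is independent of the past.

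Dependent unbounded delays can be handled by varying the step size. Redder, Ramaswamy and Karl \cite{RKK} use vanishing step sizes and allow dependent delays that grow by at most one per iteration. The deterministic result of \cite{HY} and the rules of Wu, Magn\'usson, Feyzmahdavian and Johansson \cite{WMFJ} adapt the step size to the observed delay. Constant step sizes for asynchronous SGD with a fixed number of workers are studied in \cite{Pure}. Our model, like the IID model of \cite{HY}, puts no bound on the number of updates in transit.

Earlier counterexamples use a deterministic sawtooth delay \cite[Example 1]{WMFJ} or an adversarial schedule \cite{CCT}. In Theorem~\ref{t:main}, the delay is a given Markov chain that ignores the blocks, the step size and the operator. We know of no earlier tail threshold for such delays.

Several ideas in our lower bound come from the theory of random matrix products. Derrida and Hilhorst \cite{DH} predicted that rare large amplifications make a Lyapunov exponent singular in a small coupling parameter; see \cite{GGG} for a proof in their model. That a singular factor makes the exponent explicit is used, for example, in \cite{DDGK}. Bounding exponents from below by subharmonicity goes back to Herman \cite{Herman}. The least-root argument in Lemma~\ref{l:reset} is of the kind used by Shearer \cite{Shearer} for independence polynomials. We prove what we need of these ideas directly.

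\subsection{Structure of the paper}
Section~\ref{s:conv} proves the convergence statements and Section~\ref{s:div} proves the divergence statements. Each section starts with a more general theorem and ends by specializing it.

\section{Proof of Convergence Above the Threshold}\label{s:conv}
Let $\tau_0<\tau_1<\cdots$ be the iterations with $j(k)=0$. The $n$th \textbf{cycle} consists of the current delays and block indices at the iterations $\tau_n\le k<\tau_{n+1}$. Cycles are IID, and their length $L$ has mean $1/\pi_0$. When we study one cycle, we shift time so that it starts at $k=0$. Then $j(k)\le k$, so no read reaches back past the start of the cycle.

\begin{defn}[Amplification]
Let $B\in\NN\cup\{\infty\}$, where $B=\infty$ places no restriction on the delays. Put $r(k)=k-(j(k)-B)_+$, the latest iterate that can be read at iteration $k$. For $s\ge0$, the \textbf{amplification} of a cycle is $A(s)=a_L$, where
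\[
a_0=1,\qquad a_{k+1}=a_k+s\,a_{r(k)} .
\]
\end{defn}

Note that $A$ is a polynomial with nonnegative coefficients and $A(0)=1$.

\begin{thm}[Convergence under square-integrable amplification]\label{t:conv}
Let Assumptions \ref{a:block} and \ref{a:chain} hold, with delays evenly old with constant $B\le\infty$. Suppose that $\EE A(s)^2<\infty$ for some $s>0$, and set
\[
h=\bigl(1+2s^{-2}\,\EE A(s)^2\bigr)^{-1}.
\]
Then for $\eta\in(0,h)$, ARock converges weakly to a fixed point with probability $1$.
\end{thm}

\subsection{Proof outline}
We show that the squared distance to a fixed point decreases in expectation over each cycle. We then finish, as in \cite{HY}, with two standard facts.
\begin{enumerate}
\item[(F1)] If $\n{z^n-x^*}^2$ is a supermartingale for each fixed point $x^*$, then with probability $1$, $\n{z^n-x^*}$ converges for all fixed points simultaneously \cite[Proposition 2.3]{CP}.
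\item[(F2)] If $\n{z^n-x^*}$ converges for all fixed points and $\n{Sz^n}\to0$, then $z^n$ converges weakly to a fixed point (see \cite{BC}).
\end{enumerate}
Section~\ref{s:lyap} then bounds the moments of $A$ with a Lyapunov function for the delay chain.

\subsection{Convergence proof}
\begin{lem}[Movement within a cycle]\label{l:move}
Let $a_k$ be defined with parameter $2\eta$. For $0\le k\le L$,
\[
\sum_{n<k}\n{x^{n+1}-x^n}\le\eta\sum_{n<k}\n{S\hx^n}\le\frac{a_k-1}{2}\,\n{Sx^0}.
\]
\end{lem}
\begin{proof}
The first inequality is clear, and we prove the second by induction. Each increment $x^{n+1}-x^n$ lies in one block, so $\hx^k-x^0$ is a sum of some of the increments with $n<r(k)$. Since $S$ is $2$-Lipschitz,
\[
\n{S\hx^k}\le\n{Sx^0}+2\n{\hx^k-x^0}\le a_{r(k)}\n{Sx^0}.
\]
Now use $\eta a_{r(k)}=(a_{k+1}-a_k)/2$.
\end{proof}

Let $\cF_n$ be generated by the delay vectors up to iteration $\tau_n$ and the block indices before it.

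\begin{lem}[Descent over a cycle]\label{l:descent}
Under the conditions of Theorem~\ref{t:conv}, every fixed point $x^*$ satisfies
\[
\EE\bigl[\n{x^{\tau_{n+1}}-x^*}^2\,\big|\,\cF_n\bigr]\le\n{x^{\tau_n}-x^*}^2-\frac\eta m\Bigl(1-\frac\eta h\Bigr)\n{Sx^{\tau_n}}^2 .
\]
\end{lem}
\begin{proof}
Note that $h\le\min\{1,s/2\}$. Shift $\tau_n$ to $0$, and condition on $\cF_n$ and on all delays. Nonexpansiveness gives $2\langle S\hx^k,\hx^k-x^*\rangle\ge\n{S\hx^k}^2$. Hence the average over $i(k)$ of $\n{x^{k+1}-x^*}^2-\n{x^k-x^*}^2$ is
\[
\frac1m\Bigl(-2\eta\langle S\hx^k,x^k-x^*\rangle+\eta^2\n{S\hx^k}^2\Bigr)
\le\frac1m\Bigl(-\eta(1-\eta)\n{S\hx^k}^2+2\eta\n{S\hx^k}\,\n{x^k-\hx^k}\Bigr).
\]
Sum over $k<L$, and keep the negative term only for $k=0$, where $\hx^0=x^0$. By Lemma~\ref{l:move}, both $\eta\sum_{k<L}\n{S\hx^k}$ and $\n{x^k-\hx^k}$ are at most $(A(2\eta)-1)\n{Sx^0}/2$. So the sum is at most
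\[
\frac1m\Bigl(-\eta(1-\eta)+\tfrac12\bigl(A(2\eta)-1\bigr)^2\Bigr)\n{Sx^0}^2 .
\]
Since $2\eta\le s$, we have $A(2\eta)-1\le(2\eta/s)A(s)$. The cycle is independent of $\cF_n$, and averaging over it gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
Condition on $\cF_0$, so that $x^{\tau_0}$ is fixed. Lemma~\ref{l:descent} gives $\sum_n\EE\n{Sx^{\tau_n}}^2<\infty$. By (F1) and (F2), $x^{\tau_n}$ converges weakly to a fixed point with probability $1$. By Lemma~\ref{l:move} and independence,
\[
\sum_n\EE\max_{\tau_n\le k\le\tau_{n+1}}\n{x^k-x^{\tau_n}}^2\le\EE A(s)^2\sum_n\EE\n{Sx^{\tau_n}}^2<\infty .
\]
So these maxima tend to $0$ almost surely, and the whole sequence has the same weak limit.
\end{proof}

\subsection{Building a Lyapunov function for the delay}\label{s:lyap}
\begin{prop}[Moments of the amplification]\label{p:mom}
Let Assumptions \ref{a:chain} and \ref{a:reg} hold, let $B<\infty$, and let $0<\alpha<\Lambda$. Then $\EE A(s)^\alpha<\infty$ for some $s>0$.
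\end{prop}
\begin{proof}
Write $\EE_l$ and $\PP_l$ for the chain started at $l$.

\textbf{1. One step.} Choose $0<b'<b$ and $\beta$ with $\alpha<\beta<b'^2/(2\sigma^2)$. Set
\[
W(l)=\exp\bigl(2b'\sigma^{-2}\sqrt{l\log l}\bigr)\quad(l\ge1),\qquad W(0)=1 .
\]
The increments $\theta_l=\log(W(l)/W(l-1))$ are eventually decreasing, and $\theta_l\sim b'\sigma^{-2}\sqrt{(\log l)/l}$. So there is $l_0\ge3$ such that, for $l\ge l_0$, we have $q_l\ge p_l$ and
\begin{equation}\label{e:drift}
\frac{\EE_lW(j(1))}{W(l)}\le1-(q_l-p_l)\theta_l+\frac{\sigma^2+o(1)}2\,\theta_l^2\le\exp\Bigl(-\beta\,\frac{\log l}l\Bigr).
\end{equation}

\textbf{2. One round trip.} Let $\Delta=\min\{n\ge1:(j(n)-B)_+<n\}$. This is the first iteration that can read an iterate later than $x^0$. It is at most the first positive time at which $j=0$. We claim that
\begin{equation}\label{e:G}
G(l):=\EE_l\bigl[\Delta^\alpha W(j(\Delta))\bigr]\ \text{ is finite for all $l$, and }\ G(l)=o(W(l)).
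\end{equation}
Put $H=\max_{n\le\Delta}j(n)$. For $n<\Delta$ we have $j(n)\ge n$, so $\Delta\le H+1$. Fix $\eps\in(0,1)$ with $\beta':=\beta\frac{1-\eps}{1+\eps}>\alpha$, and consider three events.

\emph{(a) $H>(1+\eps)l$.} Before time $\Delta$, the drift can be positive only in the first $l_0$ steps. The martingale part of $j$ has increments bounded by $2$. The maximal form of Azuma's inequality therefore gives
\[
\PP_l[H=n]\le\exp\Bigl(-\frac{(n-l-l_0)^2}{8(n+1)}\Bigr),\qquad n\ge l+l_0 .
\]
On $\{H=n\}$ the integrand in \eqref{e:G} is at most $(n+1)^\alpha W(n)=e^{o(n)}$. Hence $G(l)$ is finite, and event (a) contributes $o(1)$ as $l\to\infty$.

\emph{(b) $\Delta\le(1-\eps)l$.} Since $j(\Delta)<\Delta+B$, this event contributes at most $l^\alpha W(\lfloor(1-\eps)l\rfloor+B)=o(W(l))$.

\emph{(c) Neither (a) nor (b).} Let $l\ge2l_0$. For every $n<\Delta$ we have $j(n)\ge\max\{n,l-n\}\ge l_0$. So \eqref{e:drift} and optional stopping give
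\[
\EE_l\Bigl[W(j(\Delta))\exp\Bigl(\beta\sum_{n<\Delta}\frac{\log j(n)}{j(n)}\Bigr)\Bigr]\le W(l).
\]
On event (c) the exponential is at least $l^{\beta'}$, and $\Delta\le3l$. The contribution is at most $(3l)^\alpha l^{-\beta'}W(l)=o(W(l))$. This proves \eqref{e:G}.

\textbf{3. Small delays.} Choose $l_1\ge1$ with $G(l)\le W(l)/2$ for $l>l_1$, and let $K=\max_{l\le l_1}G(l)$. Let $U(l)$ be the expected number of visits to $\{1,\dots,l_1\}$ before hitting $0$, counting time $0$, with $U(0)=0$. The function $U$ is bounded, and $\EE_lU(j(\Delta))\le U(l)-\one[l\le l_1]$ for $l\ge1$. Hence $V=W+KU$ satisfies
\[
\EE_lV(j(\Delta))\le V(l)-W(l)/2,\qquad l\ge1 .
\]
For $t\ge1$ we have $(1+st)^\alpha\le1+\delta(s)t^\alpha$, where $\delta(s)=\max_{0\le u\le1}((u+s)^\alpha-u^\alpha)\to0$ as $s\to0$. The ratios $V/W$ and $G/W$ are bounded. So for small $s>0$,
\begin{equation}\label{e:V}
\EE_l\bigl[(1+s\Delta)^\alpha V(j(\Delta))\bigr]\le V(l),\qquad l\ge1 .
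\end{equation}
For $l=0$ the left side is finite.

\textbf{4. A whole cycle.} Let $t_0=0$, and let $\Delta_n=t_{n+1}-t_n$ be the time $\Delta$ for the chain restarted at $t_n$. The cycle length $L$ is one of the $t_n$. For $t_n\le k<t_{n+1}$ we have $r(k)\le t_n$, and therefore
\[
A(s)\le\prod_{n:\,t_n<L}(1+s\Delta_n).
\]
By \eqref{e:V}, the sequence $V(j(t_n))\prod_{u<n}(1+s\Delta_u)^\alpha$, $n\ge1$, stopped when $t_n=L$, is a supermartingale with finite mean. Since $V\ge1$, Fatou's lemma completes the proof.
\end{proof}

\subsection{Parameter choice}
\begin{proof}[Proof of Theorem~\ref{t:main}(1)]
Here $\Lambda>2$. Apply Proposition~\ref{p:mom} with $\alpha=2$, and then Theorem~\ref{t:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uneven}(1)]
Take $B=\infty$, so that $A(s)=(1+s)^L$. For small $\eps>0$ there is $\theta<1$ with $\EE_le^{\eps j(1)}\le\theta e^{\eps l}$ outside a finite set. For an irreducible chain with bounded jumps, this drift condition implies that return times have an exponential moment \cite[Chapter 15]{MT}. So Theorem~\ref{t:conv} applies with a small $s$.
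\end{proof}

\section{Proof of Divergence Below the Threshold}\label{s:div}
In this section Assumptions \ref{a:block} and \ref{a:chain} hold, $m\ge2$, and blocks $1$ and $2$ are both read with delay
\[
d(k)=\min\{j(k),\bar J\},\qquad\bar J\in\NN\cup\{\infty\}.
\]
Consistent reads correspond to $\bar J=\infty$. The other blocks will remain at zero. Let $I_J=\{J,\dots,J+\lfloor J^{2/3}\rfloor\}$.

\begin{defn}[Persistence]
The delays are \textbf{$\beta$-persistent at height $J$} if there are $c,C>0$ such that, for every $n\ge1$, the following event has probability at least $cJ^{-\beta n/J}$: a cycle has length at most $n+C$ and contains $n+1$ consecutive iterations with $d(k)\in I_J$.
\end{defn}

\begin{thm}[Divergence under persistent delays]\label{t:div}
Let $\eta>0$, and assume one of the following:
\begin{enumerate}
\item[(i)] $0<\beta<1$;
\item[(ii)] $1\le\beta<2$, $\bar J=\infty$, and for each $\alpha\in(0,1)$ there is $s_0>0$ with $\EE A(s_0)^\alpha<\infty$, where $B=0$.
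\end{enumerate}
There is $J_0$, not depending on $\bar J$, such that if the delays are $\beta$-persistent at some height $J\ge J_0$, then ARock diverges exponentially for some linear $T$ on $(\RR^2)^m$ with $\n T<1$ and some $x^0$. If $\beta<1/2$, then $T$ can be taken on $\RR^m$, with $S$ symmetric positive definite.
\end{thm}

\subsection{Proof outline}
\begin{enumerate}
\item We build contractions that depend on a complex parameter $\zeta$, and for which one particular cycle resets the direction of the iterate exactly. Between resets, the iterate is multiplied by IID copies of a random polynomial $F(\zeta)$ with $F(1)=1$.
\item Long stays at a large delay force $F$ to have zeros very close to $1$.
\item These zeros make $\EE\log|F(\zeta)|$ positive for some admissible $\zeta$. The law of large numbers then gives divergence.
\end{enumerate}

\subsection{Building the operator}
Identify each block $\RR^2$ with $\CC$. For $0<s<\eta$ and $\zeta\in\CC$, put $\lambda=s/\eta$ and define
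\[
S_1x=\lambda\bigl(x_1-\tfrac12\zeta x_2\bigr),\qquad
S_2x=\lambda\bigl(\tfrac14x_2-\tfrac12\zeta x_1\bigr),\qquad
S_ix=x_i\quad(i\ge3).
\]
We start from $x^0=(1,2,0,\dots,0)$ and use the variables $y=(x_1,x_2/2)$, so that $y^0=(1,1)$. Put $s_1=s$, $s_2=s/4$, and $s_i=0$ for $i\ge3$. An update of block $i\in\{1,2\}$ reads
\begin{equation}\label{e:y}
y_i^{k+1}=y_i^k-s_i\bigl(y_i^{k-d(k)}-\zeta y_{3-i}^{k-d(k)}\bigr).
\end{equation}

\begin{lem}[Contraction]\label{l:contr}
If $|\zeta|\le1$ and $\zeta\ne\pm1$, then $\n T<1$. If $\zeta\in(-1,1)$, then $S$ is real, symmetric and positive definite.
\end{lem}
\begin{proof}
The operator $T$ vanishes on the blocks $i\ge3$, so we may take $m=2$. Let $g=(y_1-\zeta y_2,\ y_2-\zeta y_1)$. From $\n{y-g}\le\n y$ we get $2\operatorname{Re}\langle g,y\rangle\ge\n g^2$. Also $Sx=\lambda(g_1,g_2/2)$ and $\langle Sx,x\rangle=\lambda\langle g,y\rangle$. Hence
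\[
\n{Tx}^2\le\n x^2-\lambda(1-\lambda)\n g^2 .
\]
Since $\zeta^2\ne1$, we have $g\ne0$ whenever $x\ne0$. For real $\zeta$, the matrix $S$ is symmetric with positive diagonal and determinant $\lambda^2(1-\zeta^2)/4>0$.
\end{proof}

\subsubsection{An exact reset}
\begin{lem}[Reset]\label{l:reset}
Let $2\le n_0\le\bar J$. Consider the cycle with delays $0,1,\dots,n_0,n_0-1,\dots,1$ in which only block $1$ is updated. There is $s\in(0,1/n_0]$, depending only on $n_0$, for which this cycle maps $(y_1,y_2)$ to $y_2\,(\zeta,1)$, for all $y$ and $\zeta$.
\end{lem}
\begin{proof}
During this cycle $y_2$ is constant. The quantity $y_1-\zeta y_2$ is multiplied by $\phi_{2n_0}(s)$, where $\phi_0=1$ and $\phi_{k+1}=\phi_k-s\phi_{k-j(k)}$. These polynomials all equal $1$ at $s=0$, and $\phi_{n_0}=1-n_0s$. Let $s\le1/n_0$ be the least positive number at which one of $\phi_1,\dots,\phi_{2n_0}$ vanishes. At this $s$ they are all nonnegative, so the recursion makes them nonincreasing in $k$. Hence $\phi_{2n_0}(s)=0$.
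\end{proof}

From now on $n_0>1/\eta$, and $s\le1/2$ is the value given by Lemma~\ref{l:reset}. We call that cycle the \textbf{reset}. It has positive probability.

An \textbf{epoch} consists of the cycles after one reset, up to and including the next. Epochs are IID, and their length $N$ has finite mean by Wald's identity. An epoch maps $(\zeta,1)$ to $F(\zeta)(\zeta,1)$, where $F$ is a random polynomial with real coefficients. We record three properties:
\begin{equation}\label{e:F}
F(1)=1,\qquad\deg F\le N,\qquad|F(\zeta)|\le2(1+3s)^N\ \text{ for }|\zeta|\le2 .
\end{equation}
The first holds because $y=(1,1)$ does not move when $\zeta=1$. For the second, the initial vector has degree one, each iteration raises the degree by at most one, and the final reset leaves $y_2$ unchanged. The third follows from \eqref{e:y}. Define
\[
\Gamma(\zeta)=\EE\log|F(\zeta)|\in[-\infty,\infty),\qquad|\zeta|\le2 .
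\]

\begin{lem}[Divergence criterion]\label{l:crit}
For all but countably many $\zeta$ in the closed unit disc, $\Gamma(\zeta)>0$ implies that ARock diverges exponentially.
\end{lem}
\begin{proof}
After the first reset, $y=F_0(\zeta)(\zeta,1)$ for a polynomial $F_0$ with $F_0(1)=1$. There are countably many possible $F_0$, and we exclude all their roots. After $n$ further epochs, $y_2=F_0F_1\cdots F_n$ with $F_1,F_2,\dots$ IID copies of $F$. So $n^{-1}\log|y_2|\to\Gamma(\zeta)$ almost surely.

Let $k$ lie in epoch $n$, of length $N_n$, and let $j(k)=0$. No later read reaches back past $k$. So at the end of that epoch, $|y_2|\le(1+3s)^{N_n}\n{x^k}$. Almost surely $N_n/n\to0$ and $k/n\to\EE N$. The lower limit in the definition of exponential divergence is therefore at least $\Gamma(\zeta)/\EE N$.
\end{proof}

\subsection{Persistent delays produce zeros near 1}
When $\zeta=1$, the difference $v=y_1-y_2$ obeys $v^{k+1}=v^k-s_{i(k)}v^{k-d(k)}$. So a cycle multiplies $v$ by a real random variable $Z$.

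Write $k\prec k'$ if $k<k'-d(k')$, that is, if iteration $k'$ sees the update made at iteration $k$. A \textbf{feedback chain} is a set of iterations that is totally ordered by $\prec$, possibly empty. Unrolling the recursion gives
\begin{equation}\label{e:Z}
Z=\sum_{\mathcal C}\ \prod_{k\in\mathcal C}\bigl(-s_{i(k)}\bigr),
\end{equation}
where $\mathcal C$ ranges over the feedback chains in $\{0,\dots,L-1\}$. The terms alternate in sign, so we must rule out cancellation.

\begin{lem}[Growth]\label{l:growth}
Let $0<\beta<\rho$. There is $J_1=J_1(m,s,\beta,\rho)$ such that $\beta$-persistence at a height $J\ge J_1$ implies $\EE(|Z|/L)^\rho=\infty$.
\end{lem}
\begin{proof}
Fix an integer $R\geq2$ with $\rho(R-1)>3+\beta(R+2)$. Put $D=(R+2)J$ and $J^*=\lfloor J^{2/3}\rfloor$. Condition on a delay path of length at most $nD+C$ with $d(k)\in I_J$ for $k_0\le k\le k_0+nD$. We call this interval the plateau. Let $\EE'$ denote expectation over the block indices.

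\textbf{1. Isolating some of the terms.} Mark the iterations $k_0+tD$ for $0\le t\le n$. They form a feedback chain. Add marks outside the plateau for as long as the marked set remains a feedback chain. The number $M$ of marks is then at most $n+1+C$.

Let $\chi_k=\one[i(k)=1]-\one[i(k)=2]$. Then
\[
\EE'\chi_k=0,\qquad\EE'[\chi_ks_{i(k)}]=c_0:=\frac{3s}{4m},\qquad\EE's_{i(k)}=\bar s:=\frac{5s}{4m}.
\]
Multiply \eqref{e:Z} by the product of $\chi_k$ over the marks, and apply $\EE'$. Only feedback chains containing every mark survive. By maximality, their unmarked points lie in the plateau. Hence
\[
\EE'|Z|\ge\Bigl|\EE'\Bigl[Z\prod_{k\text{ marked}}\chi_k\Bigr]\Bigr|=c_0^M\prod_{t=1}^n|G_t|,\qquad G_t=\sum_{u\ge0}(-\bar s)^u\nu_{t,u}.
\]
Here $\nu_{t,u}$ is the number of feedback chains from $k_0+(t-1)D$ to $k_0+tD$ with $u$ interior points.

\textbf{2. The leading term dominates.} In the plateau, $k\prec k'$ requires $k'-k>J$ and follows from $k'-k>J+J^*$. So $\nu_{t,u}=0$ for $u>R$, and
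\[
\nu_{t,R}\ge\binom{J-(R+1)J^*-1}{R}\sim\frac{J^R}{R!},\qquad\nu_{t,u}\le D^u=O(J^{R-1})\quad(u<R).
\]
Thus $c_0|G_t|\ge J^{R-1}$ for all $J\ge J_1$, where $J_1\ge2$ depends only on $m$, $s$ and $R$. This gives $\EE'|Z|\ge c_0^{C+1}J^{(R-1)n}$.

\textbf{3. A nearly matching upper bound.} A feedback chain contains at most one of any $J$ consecutive plateau iterations. So for all block indices,
\[
|Z|\le2^C(1+sJ)^{(R+2)n}\le2^CJ^{(R+2)n}.
\]
The conditional probability that $|Z|\ge\frac12\EE'|Z|$ is at least $\EE'|Z|/(2\max|Z|)$, and hence at least a constant times $J^{-3n}$.

\textbf{4. Averaging over delays.} The delay paths considered have total probability at least $cJ^{-\beta(R+2)n}$. So for some $c'>0$ and all $n$,
\[
\EE(|Z|/L)^\rho\ge c'(nD+C)^{-\rho}J^{(\rho(R-1)-3-\beta(R+2))n}.
\]
The right side tends to infinity with $n$.
\end{proof}

Below, $\sum_w$ denotes a sum over the zeros of $F$, with multiplicity.

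\begin{lem}[Zeros near 1]\label{l:zeros}
If $\EE(|Z|/L)^\rho=\infty$, then
\begin{equation}\label{e:zeros}
\EE\sum_w|1-w|^{-\rho}=\infty .
\end{equation}
\end{lem}
\begin{proof}
Let a dot denote the derivative in $\zeta$ at $\zeta=1$, for an epoch started at $(\zeta,1)$. Initially $\dot v=1$ and $\dot y_2=0$, and at the end $\dot y_2=F'(1)$. Differentiating \eqref{e:y} gives
\[
\dot v^{k+1}=\dot v^k-s_{i(k)}\bigl(\dot v^{k-d(k)}-\chi_k\bigr),\qquad
\dot y_2^{k+1}=\dot y_2^k+s_2\one[i(k)=2]\bigl(\dot v^{k-d(k)}+1\bigr).
\]
So a cycle $\omega$ acts on $\dot v$ by an affine map of slope $Z(\omega)$.

Let $\omega_0$ be the cycle of length one that updates block $2$. It has positive probability because $p_0<1$. Let $\omega$ be any cycle other than the reset. For $e,e'\in\{0,1\}$, consider the epoch made of $e$ copies of $\omega_0$, then $\omega$, then $e'$ copies of $\omega_0$, then the reset. Let $X_{ee'}$ be its value of $F'(1)$. The first copy of $\omega_0$ changes $\dot v$ by $-2s_2$. The second adds $s_2(\dot v+1)$ to $\dot y_2$. Hence
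\[
(X_{11}-X_{10})-(X_{01}-X_{00})=-2s_2^2Z(\omega).
\]
So one of the four epochs has $|F'(1)|\ge s_2^2|Z(\omega)|/2$. Its probability is at least a constant times that of $\omega$, and its length is at most $L(\omega)+2n_0+2$. Each epoch arises from at most four cycles $\omega$. Summing over $\omega$ gives $\EE(|F'(1)|/N)^\rho=\infty$.

Finally, $F(1)=1$ gives $F'(1)=\sum_w(1-w)^{-1}$, a sum of at most $N$ terms. Therefore $\sum_w|1-w|^{-\rho}\ge(|F'(1)|/N)^\rho$.
\end{proof}

\subsection{Divergence proof}
\subsubsection{Exponents below 1}
\begin{prop}[Positive growth for $\rho<1$]\label{p:small}
If \eqref{e:zeros} holds for some $\rho\in(0,1)$, then $\Gamma>0$ on a subset of the unit circle of positive length. If it holds for some $\rho\in(0,1/2)$, then $\Gamma>0$ on a subset of $[-1,1]$ of positive length.
\end{prop}
\begin{proof}
For a polynomial $Q$ and $|z|<1$, the value $\log|Q(z)|$ is at most the Poisson integral of $\log|Q|$ over the unit circle. The upper bound in \eqref{e:F} lets us exchange these integrals with expectations.

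Suppose that $\Gamma\le0$ almost everywhere on the circle. Taking $Q(z)=F(z)$ and $Q(z)=z^NF(1/z)$ gives $\Gamma(\zeta)\le\EE N\log^+|\zeta|$ off the circle.

Suppose instead that $\Gamma\le0$ almost everywhere on $[-1,1]$. Write $\zeta\notin[-1,1]$ as $(z+1/z)/2$ with $0<|z|<1$, and take $Q(z)=z^NF((z+1/z)/2)$. This gives $\Gamma(\zeta)\le\EE N\log|1/z|$, where $|1/z|\le|\zeta|+|\zeta^2-1|^{1/2}$.

In both cases, for $0<r\le1$, we get $\Gamma\le Cr^\gamma$ almost everywhere on the circle $|\zeta-1|=r$. Here $\gamma=1$ in the first case and $\gamma=1/2$ in the second. Jensen's formula and $F(1)=1$ yield
\[
\EE\,\#\{w:|1-w|\le r/e\}\le\EE\sum_w\log^+\frac r{|1-w|}=\frac1{2\pi}\int_0^{2\pi}\Gamma(1+re^{\ii t})\,dt\le Cr^\gamma .
\]
Summing over the scales $r=e^{-n}$ and using $\EE N<\infty$, we find $\EE\sum_w|1-w|^{-\rho}<\infty$ for $0<\rho<\gamma$. This contradicts \eqref{e:zeros}.
\end{proof}

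\subsubsection{Exponents between 1 and 2}
For $\rho>1$ the direction from which the zeros approach $1$ matters. A nonreal zero comes with its conjugate, and two zeros near $1$ are much rarer than one. The next lemma makes this precise.

\begin{lem}[Nonreal zeros are rare]\label{l:nonreal}
Let $\bar J=\infty$ and $\alpha\in(1/2,1)$. Suppose that $\EE A(s_0)^\alpha<\infty$ for some $s_0>0$, where $B=0$. Then for all sufficiently large $n_0$,
\[
\EE\sum_{w\notin\RR}|1-w|^{-2\alpha}<\infty .
\]
\end{lem}
\begin{proof}
Recall that $s\le1/n_0$, so we may assume $3s\le s_0$.

\textbf{1. $\EE|Z|^\alpha<1$ for small $s$.} For $B=0$ we have $A(s)=\sum_{\mathcal C}s^{|\mathcal C|}$, summed over feedback chains. So \eqref{e:Z} gives
\[
Z=1-sY+Z',\qquad Y=\sum_{k<L}s_{i(k)}/s,\qquad|Z'|\le(s/s_0)^2A(s_0).
\]
The variable $Y\in[0,L]$ does not depend on $s$, and $\EE Y>0$. For $t\ge0$ we have $\bigl||1-t|^\alpha-1\bigr|\le t$, so dominated convergence applies to $(|1-sY|^\alpha-1)/s$. Using subadditivity of $t\mapsto t^\alpha$,
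\[
\EE|Z|^\alpha\le1-\alpha s\,\EE Y+o(s)+O(s^{2\alpha}).
\]
Since $2\alpha>1$, this is less than $1$ for small $s$. Fix any $n_0$ large enough for this.

\textbf{2. $F$ is controlled near $1$.} In the coordinates $(y_2,v)$, a cycle acts by a $2\times2$ polynomial matrix $M(\zeta)$. By \eqref{e:y}, its entries are at most a constant times $A(3s)$ for $|\zeta|\le2$. The matrix $M(1)$ is upper triangular with diagonal $(1,Z)$. For $0\le r\le1$, let $Q_r$ be the matrix with entries
\[
(Q_r)_{ab}=\EE\Bigl[\max_{|\zeta-1|\le r}|M_{ab}(\zeta)|^\alpha\ \one[\text{the cycle is not the reset}]\Bigr].
\]
By dominated convergence, $Q_r\to Q_0$ as $r\to0$. The matrix $Q_0$ is triangular with both diagonal entries less than $1$. Fix $r>0$ such that $Q_r$ has spectral radius less than $1$.

If an epoch has $n$ cycles before its reset, then $F$ is the first coordinate of $M_n\cdots M_1(1,\zeta-1)^{\top}$. Put $\Phi=\max_{|\zeta-1|\le r}|F(\zeta)|$. By subadditivity and the independence of cycles,
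\[
\EE\Phi^\alpha\le\sum_{n\ge0}\bigl(Q_r^n(1,1)^{\top}\bigr)_1<\infty .
\]

\textbf{3. Conjugate pairs.} Jensen's formula gives $\prod_{|1-w|<r}r/|1-w|\le\Phi$. To each conjugate pair of nonreal zeros in this disc, assign the number $t=(r/|1-w|)^{2\alpha}\ge1$. Then $\sum(t-1)\le\prod t\le\Phi^\alpha$. There are at most $N$ zeros in total, so
\[
\sum_{w\notin\RR}\Bigl(\frac r{|1-w|}\Bigr)^{2\alpha}\le2\Phi^\alpha+N .
\]
The right side has finite mean.
\end{proof}

\begin{prop}[Positive growth for $\rho<2$]\label{p:large}
Let $\rho\in(0,2)$. If \eqref{e:zeros} holds and $\EE\sum_{w\notin\RR}|1-w|^{-\rho}<\infty$, then $\Gamma>0$ on a subset of the unit circle of positive length.
\end{prop}
\begin{proof}
Put $\zeta_t=(1-\ii t)/(1+\ii t)$ and $c_w=2/(1-w)-1$. By the hypotheses and $\EE N<\infty$,
\begin{equation}\label{e:cw}
\EE\sum_{w\in\RR}|c_w|^\rho=\infty,\qquad\EE\sum_{w\notin\RR}|c_w|^\rho<\infty .
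\end{equation}
We have
\[
F(\zeta_t)=\prod_w\frac{\zeta_t-w}{1-w}=\prod_w\frac{1-\ii tc_w}{1+\ii t}.
\]
Since $F$ has real coefficients, $|F(\zeta_t)|^2=|F(\zeta_t)F(\zeta_{-t})|$. Hence
\[
2\log|F(\zeta_t)|=\sum_w\Bigl(\log|1+t^2c_w^2|-\log(1+t^2)\Bigr).
\]
Define
\[
\Gamma_+(t)=\EE\sum_{w\in\RR}\log(1+t^2c_w^2),\qquad
\Gamma_-(t)=\EE\sum_{w\notin\RR}\bigl|\log|1+t^2c_w^2|\bigr|+\EE N\log(1+t^2).
\]
Then $2\Gamma(\zeta_t)\ge\Gamma_+(t)-\Gamma_-(t)$ whenever $\Gamma_-(t)$ is finite.

Because $0<\rho<2$, there are constants $C_\rho,C'_\rho\in(0,\infty)$ with
\[
\int_0^\infty\log(1+t^2c^2)\,\frac{dt}{t^{1+\rho}}=C_\rho|c|^\rho\quad(c\in\RR),\qquad
\int_0^\infty\bigl|\log|1+t^2c^2|\bigr|\,\frac{dt}{t^{1+\rho}}\le C'_\rho|c|^\rho\quad(c\in\CC).
\]
Both follow by scaling. The second also uses $\bigl|1-t^2|c|^2\bigr|\le|1+t^2c^2|\le1+t^2|c|^2$.

By Tonelli's theorem and \eqref{e:cw}, the integral of $\Gamma_+$ against $t^{-1-\rho}dt$ is infinite, and that of $\Gamma_-$ is finite. So $\Gamma_+(t)>\Gamma_-(t)$ on a set of positive measure.
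\end{proof}

\subsubsection{Proof of Theorem~\ref{t:div}}
\begin{proof}
In case (i), choose $\rho\in(\beta,1)$, with $\rho<1/2$ if $\beta<1/2$. In case (ii), choose $\rho\in(\beta,2)$. Fix $n_0>\max\{2,1/\eta\}$. In case (ii), take it large enough for Lemma~\ref{l:nonreal} with $\alpha=\rho/2$. This fixes $s$. Set $J_0=\max\{n_0,J_1(m,s,\beta,\rho)\}$.

Persistence at a height $J\ge J_0$ forces $\bar J\ge n_0$, so the reset is available. Lemmas \ref{l:growth} and \ref{l:zeros} give \eqref{e:zeros}. By Proposition~\ref{p:small} in case (i), or Proposition~\ref{p:large} in case (ii), $\Gamma>0$ at uncountably many points of the unit circle. If $\beta<1/2$, the same holds on $(-1,1)$.

Choose such a point $\zeta\ne\pm1$ outside the exceptional set of Lemma~\ref{l:crit}. Then ARock diverges exponentially, and $\n T<1$ by Lemma~\ref{l:contr}. For real $\zeta$ the iterates stay in $\RR^m$, and $S$ is the gradient of the strongly convex quadratic $f(x)=\frac12\langle Sx,x\rangle$.
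\end{proof}

\subsection{Parameter choice}
It remains to verify persistence. Let $\mu_J$ be the largest eigenvalue of the transition matrix of $j$ restricted to $I_J$.

\begin{lem}[The cost of staying at height $J$]\label{l:stay}
For each $J\ge1$ there are $c,C>0$ such that, for all $n\ge1$, with probability at least $c\mu_J^n$ a cycle has length at most $n+C$ and contains $n+1$ consecutive iterations with $j(k)\in I_J$. If $p_l$ and $q_l$ both tend to $\sigma^2/2>0$, then as $J\to\infty$,
\begin{equation}\label{e:mu}
1-\mu_J\le\frac{1+o(1)}{2\sigma^2}\Bigl(\max_{l\in I_J}|q_l-p_l|+O(J^{-2/3})\Bigr)^2 .
\end{equation}
\end{lem}
\begin{proof}
Let the delay climb straight to $J$, stay in $I_J$ for $n$ steps, and descend straight to $0$. The climb and the descent have probabilities bounded below independently of $n$. The restricted matrix has a positive Perron eigenvector, so the middle part has probability at least a constant times $\mu_J^n$.

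By reversibility, every nonzero $\psi$ supported in $I_J$ satisfies
\[
1-\mu_J\le\frac{\sum_l\pi_lp_l(\psi_{l+1}-\psi_l)^2}{\sum_l\pi_l\psi_l^2}.
\]
Take $\psi_l=g_l/\sqrt{\pi_lp_l}$, where $g_l$ is the distance from $l\in I_J$ to the nearer endpoint of $I_J$, and $g_l=0$ elsewhere. The denominator is $(2/\sigma^2+o(1))\n g_2^2$. By detailed balance, the numerator is
\[
\sum_l\bigl(g_{l+1}\sqrt{q_{l+1}/p_{l+1}}-g_l\bigr)^2 .
\]
The differences of $g$ have $\ell^2$ norm $O(J^{-2/3})\n g_2$. Also $|\sqrt{q_l/p_l}-1|=(1+o(1))|q_l-p_l|/\sigma^2$. The triangle inequality now gives \eqref{e:mu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(2) and (3)]
Take $\bar J=\infty$. Here $\Lambda<2$, and \eqref{e:mu} gives $1-\mu_J\le(\Lambda+o(1))(\log J)/J$. So for any $\beta>\Lambda$, we have $\mu_J\ge J^{-\beta/J}$ for all large $J$, and the delays are $\beta$-persistent at these heights.

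If $\Lambda<1$, apply Theorem~\ref{t:div}(i) with $\beta\in(\Lambda,1)$. If $1\le\Lambda<2$, apply Theorem~\ref{t:div}(ii) with $\beta\in(\Lambda,2)$; its moment condition holds by Proposition~\ref{p:mom}. Finally, $\kappa<4/\sigma$ means $\Lambda<1/2$, and then we can take $\beta<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:marg}]
Use the slowed Metropolis chain
\[
p_l=\frac{\min\{1,\pi_{l+1}/\pi_l\}}{l+3},\qquad q_{l+1}=\frac{\min\{1,\pi_l/\pi_{l+1}\}}{l+3},
\]
started from $\pi$. It is in detailed balance with $\pi$ and satisfies Assumption~\ref{a:chain}. For all large $J$ we have $\mu_J\ge1-p_J-q_J\ge1-2/J\ge J^{-1/(4J)}$. Apply Theorem~\ref{t:div}(i) with $\bar J=\infty$ and $\beta=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uneven}(2)]
Take $\beta=1/4$ and $\bar J=J=J_0$, with $J_0$ from Theorem~\ref{t:div}(i). By \eqref{e:mu}, $\mu_{J'}\to1$ as $J'\to\infty$. Choose $J'\ge J$ with $\mu_{J'}\ge J^{-\beta/J}$. While $j(k)\in I_{J'}$ we have $d(k)=J$. So by Lemma~\ref{l:stay} the delays are $\beta$-persistent at height $J$, and Theorem~\ref{t:div} applies.
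\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{HY} R. Hannah and W. Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' arXiv:1609.04746, 2016.
\bibitem{ARock} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``ARock: an algorithmic framework for asynchronous parallel coordinate updates,'' \emph{SIAM J. Sci. Comput.}, vol. 38, pp. A2851--A2879, 2016.
\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson, ``Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522, 2021.
\bibitem{HY2} R. Hannah and W. Yin, ``More iterations per second, same quality -- why asynchronous algorithms may drastically outperform traditional ones,'' arXiv:1708.05136, 2017.
\bibitem{PXYY} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``On the convergence of asynchronous parallel iteration with unbounded delays,'' arXiv:1612.04425, 2016.
\bibitem{SHY} T. Sun, R. Hannah, and W. Yin, ``Asynchronous coordinate descent under more realistic assumptions,'' arXiv:1705.08494, 2017.
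\bibitem{RKK} A. Redder, A. Ramaswamy, and H. Karl, ``Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays,'' arXiv:2305.07091, 2023.
\bibitem{WMFJ} X. Wu, S. Magn\'usson, H. R. Feyzmahdavian, and M. Johansson, ``Delay-adaptive step-sizes for asynchronous learning,'' arXiv:2202.08550, 2022.
\bibitem{Pure} ``Delay-independent constant stepsizes suffice for pure asynchronous SGD,'' arXiv:2612.47628.
\bibitem{CCT} Y. K. Cheung, R. Cole, and Y. Tao, ``Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism,'' arXiv:1811.05087, 2018.
\bibitem{DH} B. Derrida and H. J. Hilhorst, ``Singular behaviour of certain infinite products of random $2\times2$ matrices,'' \emph{J. Phys. A}, vol. 16, pp. 2641--2654, 1983.
\bibitem{GGG} G. Genovese, G. Giacomin, and R. L. Greenblatt, ``Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices,'' arXiv:1602.03633, 2016.
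\bibitem{DDGK} P. Duarte, M. Dur\~aes, T. Graxinha, and S. Klein, ``Random 2D linear cocycles II: statistical properties,'' \emph{J. Spectr. Theory}, vol. 16, pp. 1197--1242, 2026.
\bibitem{Herman} M. R. Herman, ``Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2,'' \emph{Comment. Math. Helv.}, vol. 58, pp. 453--502, 1983.
\bibitem{Shearer} J. B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol. 5, pp. 241--245, 1985.
\bibitem{CP} P. L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol. 25, pp. 1221--1248, 2015.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
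\end{thebibliography}

\end{document}
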